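\documentclass[12pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tH}{\widetilde{\mathcal{H}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}_2}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}:}
\newcommand{\pf}{\par\smallskip\textbf{Proof.} }

\begin{document}
\title{A short proof of well-posedness for McKean-Vlasov generalized multivalued BSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
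\maketitle

\begin{abstract}
We give short proofs of the two well-posedness theorems of Liu and Chen for McKean-Vlasov backward stochastic variational inequalities (BSVIs). For a Lipschitz generator, a Hilbert space identity makes the penalized solutions and the penalty terms converge strongly at the same time. For a locally Lipschitz generator, one further It\^o computation is enough, and sublinear growth is not needed. The original statements require three amendments, and examples show that none of them can be left out.
\end{abstract}

\section{Introduction}

Nonlinear backward stochastic differential equations (BSDEs) with Lipschitz generators were solved by Pardoux and Peng~\cite{PP}. Pardoux and Zhang~\cite{PZ} added an integral against a continuous increasing process $A$, in order to represent Neumann boundary conditions.

A BSVI is a BSDE whose drift contains the subdifferential of a convex function. Pardoux and R\u{a}\c{s}canu~\cite{PR} solved such equations by Yosida approximation. Maticiuc and R\u{a}\c{s}canu~\cite{MR} treated two subdifferentials, one acting through $\mathrm{d}t$ and the other through $\mathrm{d}A_t$, under the compatibility conditions used below.

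Mean-field BSDEs go back to Buckdahn et al.~\cite{BDLP}. Versions with one multivalued operator were studied, again by penalization, by Lu, Ren and Hu~\cite{LRH} and by Gong and Qiao~\cite{GQ}. For equations without constraint or mean-field term, Bahlali~\cite{Ba} allowed a Lipschitz constant of order $\sqrt{\log N}$ on the ball of radius $N$; see also~\cite{BEH}.

Liu and Chen~\cite{LC} let the generator of~\cite{MR} depend on the law of the solution. They state well-posedness for globally Lipschitz generators (their Theorem~3) and for locally Lipschitz ones (their Theorem~9). The first proof follows~\cite{PR,MR}. It consists of a stability estimate, a contraction, a uniform supremum bound, four bounds on the penalization, a Cauchy estimate, and a passage to the limit by weak compactness and lower semicontinuity.

This paper proves both theorems, under the same numbers. Read literally, the statements in~\cite{LC} are false, and we amend them in three places.
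\begin{itemize}
\item We assume $\E e^{\mu A_T}<\infty$, where $\mu$ is the exponent in the solution spaces. This is forced by the conclusion: whenever it fails, some admissible data have no solution (Proposition~7).
\item Uniqueness refers to $Y$, $Z$ and the total constraint term $\int(U\dd s+V\dd A)$. The two multipliers need not be determined separately (Remark~6).
\item The logarithmic bound on the local Lipschitz constants, which~\cite{LC} imposes in the course of the proof of Theorem~9, is placed in the statement in a weaker form. With no bound at all, uniqueness fails (Remark~10).
\end{itemize}
All other hypotheses are those of~\cite{LC} or weaker.

In section 2 we treat the Lipschitz case. We keep the Yosida approximation, in terms of which the hypotheses are written, and the subdifferential inequality of~\cite{PR}. The simplification comes from two devices of monotone operator theory (see~\cite{Br}). First, the linear part of the penalty is solved explicitly, so that no existence theorem for nonlinear BSDEs is needed. Second, an identity of Crandall and Pazy~\cite{CP} shows that the penalty terms converge strongly once they are bounded. The limit is then a solution because a graph is closed. This removes the uniform supremum estimates, three of the four penalization bounds, the weak compactness and the semicontinuity argument. A single energy estimate, for the linear equation, serves throughout.

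In section 3 we treat the locally Lipschitz case. We put the local Lipschitz constant, evaluated along the solutions, into a random weight like those of El Karoui and Huang~\cite{EH}, and bound this weight by Jensen's inequality. Applying It\^o's formula to a subquadratic function of a difference of solutions is an idea taken from~\cite{BEH}. The fourth-moment estimates invoked in~\cite{LC} are not needed.

\section{BSVIs with a globally Lipschitz generator}

Fix $T>0$. Let $(\cF_t)$ be the augmented filtration of a $d$-dimensional Brownian motion $W$, let $A$ be a continuous nondecreasing adapted process with $A_0=0$, and let $\xi$ be an $\cF_T$-measurable random vector in $\R^k$. All processes are progressively measurable. We write $|\cdot|$ for Euclidean norms, $\cL$ for the law, and $\cW$ for the quadratic Wasserstein distance on $\mathcal P_2(\R^k\times\R^{k\times d})$. The problem is
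\begin{equation}\label{bsvi}
\begin{cases}
\mathrm{d}Y_t+F(t,Y_t,Z_t,\cL(Y_t,Z_t))\dd t+G(t,Y_t)\dd A_t\in\partial\varphi(Y_t)\dd t+\partial\psi(Y_t)\dd A_t+Z_t\dd W_t,\\
Y_T=\xi .
\end{cases}
\end{equation}

\subsection{Assumptions and results}

For $\lambda,\mu>2$ put $\rho_t=e^{\lambda t+\mu A_t}$. The spaces $\cH$, $\tH$ and $\cS$ of vector or matrix valued processes are defined by the norms
\[
\|f\|_{\cH}^2=\E\int_0^T\rho|f|^2\dd s,\qquad
\|f\|_{\tH}^2=\E\int_0^T\rho|f|^2\dd A,\qquad
\|f\|_{\cS}^2=\E\sup_{t\le T}\rho_t|f_t|^2 .
\]
The coefficients $F(\cdot,y,z,\Pi)$ and $G(\cdot,y)$ are $\R^k$-valued processes. In the following list, $L,K\ge0$ are constants, $\eta,\nu\ge0$ are processes, and the inequalities hold almost surely for all values of the arguments.
\begin{itemize}
\item Assumption I\\
(i) $|F(t,y,z,\Pi)-F(t,y',z',\Pi')|\le L(|y-y'|+|z-z'|+\cW(\Pi,\Pi'))$,\\
(ii) $|F(t,y,z,\Pi)|\le L(|y|+|z|+\cW(\Pi,\delta_0))+\eta_t$.
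\item Assumption II\\
$|G(t,y)-G(t,y')|\le K|y-y'|$ and $|G(t,y)|\le K|y|+\nu_t$.
\item Assumption III\\
$\mu>2+4K^2$ and
$\cM:=\E\big[\rho_T(|\xi|^2+\varphi(\xi)+\psi(\xi))\big]+\|\eta\|_{\cH}^2+\|\nu\|_{\tH}^2<\infty$.
\item Assumption IV\\
$\varphi,\psi:\R^k\to[0,\infty]$ are convex and lower semicontinuous, and $\varphi(0)=\psi(0)=0$.

We use the following standard facts~\cite[Chapter II]{Br}. The subdifferential $\partial\varphi$ is maximal monotone, so its graph is closed. For $\varepsilon>0$, the map $J_\varepsilon=(I+\varepsilon\partial\varphi)^{-1}$ is $1$-Lipschitz and fixes $0$. The function $\varphi_\varepsilon(y)=\inf_v\{|v-y|^2/(2\varepsilon)+\varphi(v)\}$ is convex and $C^1$, with
\begin{equation}\label{yos}
0\le\varphi_\varepsilon\le\varphi,\qquad
\nabla\varphi_\varepsilon(y)=\varepsilon^{-1}(y-J_\varepsilon y)\in\partial\varphi(J_\varepsilon y).
\end{equation}
The corresponding objects for $\psi$ are $\hat J_\varepsilon$ and $\psi_\varepsilon$.
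\item Assumption V\\ For every $\varepsilon>0$,\\
(i) $\langle\nabla\varphi_\varepsilon(y),\nabla\psi_\varepsilon(y)\rangle\ge0$,\\
(ii) $\langle\nabla\varphi_\varepsilon(y),G(t,y)\rangle\le\langle\nabla\psi_\varepsilon(y),G(t,y)\rangle^+$,\\
(iii) $\langle\nabla\psi_\varepsilon(y),F(t,y,z,\Pi)\rangle\le\langle\nabla\varphi_\varepsilon(y),F(t,y,z,\Pi)\rangle^+$.
\item Assumption VI\\ $\kappa:=\E e^{\mu A_T}<\infty$.
\end{itemize}

\head{Definition 1} A solution of \eqref{bsvi} is a quadruple $(Y,Z,U,V)$ such that
\begin{enumerate}
\item[(a)] $Y\in\cS\cap\cH\cap\tH$ and $Z\in\cH$;
\item[(b)] $U\in\cH$ and $V\in\tH$;
\item[(c)] $\E\int_0^T\rho\,(\varphi(Y)\dd s+\psi(Y)\dd A)<\infty$;
\item[(d)] $U\in\partial\varphi(Y)$ holds $\mathrm{d}\PP\dd t$-a.e., and $V\in\partial\psi(Y)$ holds $\mathrm{d}\PP\dd A$-a.e.;
\item[(e)] with $f=F(\cdot,Y,Z,\cL(Y,Z))-U$ and $g=G(\cdot,Y)-V$,
\begin{equation}\label{lin}
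Y_t=\xi+\int_t^T(f\dd s+g\dd A)-\int_t^TZ\dd W,\qquad 0\le t\le T .
\end{equation}
\end{enumerate}
The solution is called unique if $Y$, $Z$ and $\int_0^\cdot(U\dd s+V\dd A)$ are unique. By (e), it suffices to check this for $(Y,Z)$.

\medskip
We work in two Hilbert spaces. The first is $\KK=\cH\times\tH$, with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. It also carries the equivalent norm
\[
[h]^2=\frac{\|f\|_{\cH}^2}{\lambda-1}+\frac{\|g\|_{\tH}^2}{\mu-1},\qquad h=(f,g).
\]
We view $\cH\cap\tH$ as the $L^2$ space of the measure $\rho\dd\PP\,(\mathrm{d}s+\mathrm{d}A)$, and identify its element $Y$ with $(Y,Y)\in\KK$. The second space is $\XX=(\cH\cap\tH)\times\cH$, with $\|\Theta\|^2=\|Y\|^2+\|Z\|_{\cH}^2$ for $\Theta=(Y,Z)$.

When \eqref{lin} holds for a version of $Y$, we use that version and say that $\Theta$ has \emph{terminal value} $\xi$ and \emph{drift} $(f,g)$. The symbol $\Delta$ denotes the difference of two objects being compared.

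\head{Proposition 2} Let $\E\rho_T|\xi|^2<\infty$, and consider elements $\Theta=(Y,Z)\in\XX$ with terminal value $\xi$.
\begin{enumerate}
\item[(a)] For $h\in\KK$ and a real $n\ge0$, exactly one $\Theta$ has drift $h-nY$. It satisfies $Y\in\cS$.
\item[(b)] If $\Theta$ has drift $h-u$ with $h,u\in\KK$, then
\begin{equation}\label{energy}
\|\Theta\|^2+2\ip{Y}{u}\le\E\rho_T|\xi|^2+[h]^2 .
\end{equation}
\item[(c)] The set of pairs $(\Theta,h)$ such that $\Theta$ has drift $h$ is weakly closed in $\XX\times\KK$.
\end{enumerate}

\pf Let $h=(f,g)$ and $q_t=e^{-n(t+A_t)}$. The equation in (a) says that $q\Theta$ has terminal value $q_T\xi$ and drift $qh$. Its only possible solution is
\[
q_tY_t=\E\Big[q_T\xi+\int_t^Tq\,(f\dd s+g\dd A)\,\Big|\,\cF_t\Big],
\]
with $qZ$ given by martingale representation. Since $\int_t^T\rho^{-1}(\mathrm{d}s+\mathrm{d}A)\le\rho_t^{-1}$, the Cauchy-Schwarz inequality shows that the variable in brackets is square integrable, and that
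\[
\rho_t^{1/2}|Y_t|\le\E\Big[\rho_T^{1/2}|\xi|+\Big(\int_0^T\rho\,(|f|^2\dd s+|g|^2\dd A)\Big)^{1/2}\,\Big|\,\cF_t\Big].
\]
Thus $(Y,Z)$ is well defined and solves the equation, and $Y\in\cS$ by Doob's inequality. Apply It\^o's formula to $\rho|Y|^2$, and discard $|Y_0|^2$ and the term containing $n$. For localizing stopping times $\tau\uparrow T$ we get
\[
\E\int_0^\tau\rho\big(|Y|^2(\lambda\dd s+\mu\dd A)+|Z|^2\dd s\big)
\le\E\rho_\tau|Y_\tau|^2+2\E\int_0^\tau\rho\,\langle Y,f\dd s+g\dd A\rangle .
\]
As $\lambda,\mu>2$ and $Y\in\cS$, Young's inequality gives $\Theta\in\XX$. This proves (a).

For (b), take $n=0$, replace $h$ by $h-u$, let $\tau\uparrow T$, and use
\[
2\ip{Y}{h}\le(\lambda-1)\|Y\|_{\cH}^2+(\mu-1)\|Y\|_{\tH}^2+[h]^2 .
\]
The set in (c) is the graph of an affine map $h\mapsto\Theta$, and $\|\Delta\Theta\|\le[\Delta h]$ by (b). It is therefore closed and convex. \qed

\medskip
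For $\theta=(y,z)\in\XX$ and an $\R^k\times\R^{k\times d}$-valued $\sigma\in\cH$, put
\[
D(\theta,\sigma)=\big(F(\cdot,y,z,\cL(\sigma)),\,G(\cdot,y)\big),\qquad D(\theta)=D(\theta,\theta).
\]
On the null set of times where $\sigma_t\notin L^2$, we read $\cL(\sigma_t)$ as $\delta_0$. Assumption VI gives
\begin{equation}\label{law}
\big\|\cW(\cL(\sigma),\cL(\sigma'))\big\|_{\cH}^2\le\kappa\int_0^Te^{\lambda s}\,\E|\Delta\sigma_s|^2\dd s\le\kappa\|\Delta\sigma\|_{\cH}^2 .
\end{equation}
Hence $D$ maps $\XX$ into $\KK$, and its two components have Lipschitz constants $L(2+\sqrt\kappa)$ and $K$.

A change of $\lambda$ replaces all norms by equivalent ones, and affects neither the assumptions nor Definition~1. We may therefore take $\lambda-1\ge4L^2(2+\sqrt\kappa)^2$. Since also $\mu-1\ge4K^2$, the Lipschitz conditions and the growth conditions give, respectively,
\begin{align}
[D(\theta)-D(\theta')]^2&\le\tfrac12\|\theta-\theta'\|^2,\label{lip}\\
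[D(\theta,\sigma)]&\le\sqrt{\cM}+\tfrac34\max(\|\theta\|,\|\sigma\|_{\cH}).\label{growth}
\end{align}

Let $\cG\subset\KK\times\KK$ consist of the pairs $((x,x'),(U,V))$ with $U\in\partial\varphi(x)$ $\mathrm{d}\PP\dd t$-a.e.\ and $V\in\partial\psi(x')$ $\mathrm{d}\PP\dd A$-a.e. This set is monotone and contains $(0,0)$. It is closed, as one sees along almost everywhere convergent subsequences. A solution of \eqref{bsvi} is exactly a pair $\Theta\in\XX$, $u=(U,V)\in\KK$ such that
\begin{equation}\label{sol}
\Theta\text{ has terminal value $\xi$ and drift }D(\Theta)-u,\qquad (Y,u)\in\cG .
\end{equation}
Indeed, \eqref{sol} implies $Y\in\cS$ by Proposition~2(a). It also implies Definition~1(c), because $\varphi(Y)\le\langle U,Y\rangle$ and $\psi(Y)\le\langle V,Y\rangle$ almost everywhere for the respective measures.

\head{Theorem 3} Under Assumptions I--VI, BSVI \eqref{bsvi} has a unique solution. Moreover, $u=(U,V)$ can be chosen so that, for every value of $\lambda>2$,
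\begin{equation}\label{ubound}
\|u\|^2\le\E\big[\rho_T(\varphi(\xi)+\psi(\xi))\big]+2\|u\|\,\|D(\Theta)\| .
\end{equation}

\subsection{Existence and uniqueness}

Assumptions I--VI are in force in this subsection. For $\varepsilon>0$, the penalized problem asks for $\Theta^\varepsilon\in\XX$ with terminal value $\xi$ and drift
\begin{equation}\label{pen}
D(\Theta^\varepsilon)-u^\varepsilon,\qquad\text{where }u^\varepsilon=(\nabla\varphi_\varepsilon(Y^\varepsilon),\nabla\psi_\varepsilon(Y^\varepsilon)).
\end{equation}
By \eqref{yos}, any such $\Theta^\varepsilon$ satisfies
\begin{equation}\label{graph}
(Y^\varepsilon-\varepsilon u^\varepsilon,\,u^\varepsilon)\in\cG .
\end{equation}

\head{Proposition 4} Problem \eqref{pen} has a solution for every $\varepsilon>0$.

\pf Given $\theta=(y,z)\in\XX$, put $\mathbf Jy=(J_\varepsilon y,\hat J_\varepsilon y)\in\KK$. Proposition~2(a) provides $\Theta\in\XX$ with terminal value $\xi$ and drift $D(\theta)-\varepsilon^{-1}(Y-\mathbf Jy)$. Since $\mathbf J$ is $1$-Lipschitz,
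\[
2\ip{\Delta Y}{\Delta Y-\Delta\mathbf Jy}\ge\|\Delta Y\|^2-\|\Delta y\|^2 .
\]
Apply \eqref{energy} to $\Delta\Theta$, whose terminal value is $0$. With \eqref{lip} and $\|\Delta y\|\le\|\Delta\theta\|$, this gives
\[
\varepsilon\|\Delta\Theta\|^2+\|\Delta Y\|^2\le\frac\varepsilon2\|\Delta\theta\|^2+\|\Delta y\|^2
\le\frac{2+\varepsilon}{2+2\varepsilon}\big(\varepsilon\|\Delta\theta\|^2+\|\Delta y\|^2\big).
\]
So $\theta\mapsto\Theta$ is a contraction for an equivalent norm on $\XX$. By \eqref{yos}, its fixed point solves \eqref{pen}. \qed

\subsubsection{A priori estimate}

\head{Proposition 5} The pair $(\Theta^\varepsilon,u^\varepsilon)$ satisfies \eqref{ubound} for every $\lambda>2$, and $\sup_\varepsilon\|u^\varepsilon\|<\infty$.

\pf We omit the superscript $\varepsilon$ and write $u=(U,V)$. The function $\chi=\varphi_\varepsilon+\psi_\varepsilon$ is convex and nonnegative, and $\rho$ increases. Hence, for $s<t$,
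\[
\rho_t\chi(Y_t)-\rho_s\chi(Y_s)\ge\rho_s\langle U_s+V_s,Y_t-Y_s\rangle .
\]
Summing over partitions whose mesh tends to $0$ yields the subdifferential inequality of~\cite{PR},
\[
\rho_T\chi(\xi)\ge\int_0^T\rho\,\big\langle U+V,\ (U-F)\dd s+(V-G)\dd A+Z\dd W\big\rangle ,
\]
where $(F,G)$ stands for $D(\Theta)$. The stochastic integral has mean zero by the Burkholder-Davis-Gundy inequality, since $|U+V|\le4|Y|/\varepsilon$, $Y\in\cS$ and $Z\in\cH$. By Assumption V,
\[
\langle U+V,U-F\rangle\ge|U|^2-2|U||F|,\qquad\langle U+V,V-G\rangle\ge|V|^2-2|V||G| .
\]
Taking expectations proves \eqref{ubound}. The size of $\lambda$ has played no role so far.

Next, $\ip{Y}{u}\ge0$ by \eqref{graph}. So \eqref{energy} and \eqref{growth} give $\|\Theta\|\le2\sqrt{\cM}+\frac34\|\Theta\|$, that is, $\|\Theta\|\le8\sqrt{\cM}$. Thus $D(\Theta)$ is bounded independently of $\varepsilon$, and by \eqref{ubound} so is $u$. \qed

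\subsubsection{Proof of Theorem 3}

Suppose that $\Theta$ and $\Theta'$ have terminal value $\xi$ and drifts $D(\Theta)-u$ and $D(\Theta')-u'$. Then \eqref{energy} and \eqref{lip} give
\begin{equation}\label{mono}
\tfrac12\|\Delta\Theta\|^2+2\ip{\Delta Y}{\Delta u}\le0 .
\end{equation}
For two solutions of \eqref{sol} the inner product is nonnegative, which proves uniqueness.

For two penalized solutions, \eqref{graph} and the monotonicity of $\cG$ give instead
\begin{align*}
2\ip{Y^\varepsilon-Y^\delta}{u^\varepsilon-u^\delta}
&\ge2\ip{\varepsilon u^\varepsilon-\delta u^\delta}{u^\varepsilon-u^\delta}\\
&=(\varepsilon+\delta)\|u^\varepsilon-u^\delta\|^2+(\varepsilon-\delta)\big(\|u^\varepsilon\|^2-\|u^\delta\|^2\big).
\end{align*}
The equality, checked by expanding both sides, is the identity from~\cite{CP}. Inserting this in \eqref{mono}, we obtain
\begin{equation}\label{key}
\tfrac12\|\Theta^\varepsilon-\Theta^\delta\|^2+(\varepsilon+\delta)\|u^\varepsilon-u^\delta\|^2\le(\varepsilon-\delta)\big(\|u^\delta\|^2-\|u^\varepsilon\|^2\big).
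\end{equation}
The left side is nonnegative, so $\|u^\varepsilon\|$ is nondecreasing as $\varepsilon\downarrow0$. By Proposition~5 it has a finite limit. Since $|\varepsilon-\delta|\le\varepsilon+\delta$, inequality \eqref{key} now shows that both $u^\varepsilon$ and $\Theta^\varepsilon$ are Cauchy as $\varepsilon\downarrow0$.

Call the limits $u$ and $\Theta$. By \eqref{lip} and Proposition~2(c), $\Theta$ has terminal value $\xi$ and drift $D(\Theta)-u$. By \eqref{graph} and the closedness of $\cG$, we have $(Y,u)\in\cG$. This is \eqref{sol}. The bound \eqref{ubound} passes to the limit as well. \qed

\subsection{Necessity of the amendments}

The two observations below are not used in any proof.

\head{Remark 6} Let $A_t=t$, $\xi=0$ and $F=G=0$, and let $\varphi=\psi$ be the convex indicator of $\{0\}$. All the assumptions hold, and $(0,0,U,-U)$ is a solution for every $U\in\cH$. So $U$ and $V$ are not unique in general. They are unique if $\mathrm{d}A$ is almost surely singular to $\mathrm{d}t$, since the measure $U\dd t+V\dd A$ then determines both.

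\medskip
The expectation of inequality (7) of~\cite{LC} contains terms of the form $\E[\rho_s]\,\E|\Delta Z_s|^2$, which are absorbed there as if they were $\E[\rho_s|\Delta Z_s|^2]$. Without Assumption VI, the theorem itself fails.

\head{Proposition 7} Let $\mu>2$ and $\E e^{\mu A_T}=\infty$, as happens for $A_t=\sup_{s\le t}|W_s|^4$. Then there are data with $k=2$ that satisfy Assumptions I--V and admit no solution.

\pf Take $G=0$, $\psi=0$ and $F=(0,\cW(\Pi,\delta_0))$. Let $\varphi$ be the convex indicator of $\R\times\{0\}$, and let $\xi=(\zeta,0)$ with $\zeta\in L^2(\cF_T,\rho_T\dd\PP)$. Assumptions I--V hold with $K=0$.

In any solution, $V$, the first coordinate of $U$ and the second coordinate of $Y$ vanish. The second coordinate of the equation then forces $U=F$, so that $|U_s|^2\ge\E|Z_s|^2$ and $\xi-\E[\xi|\cF_t]=\int_t^TZ\dd W$. By monotone convergence there are times $t_j<T$ with $\E\rho_{t_j}\ge j^2$. Put $P_j\zeta=j(\zeta-\E[\zeta|\cF_{t_j}])$. If a solution exists, then for all $j$
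\[
\E|P_j\zeta|^2=j^2\int_{t_j}^T\E|Z_s|^2\dd s\le\|U\|_{\cH}^2<\infty .
\]

Choose $a$ with $\PP(\rho_T>a)\le\frac14$, and let $s_j$ be the sign of the first coordinate of $W_T-W_{t_j}$. The variable $\zeta_j=s_j\mathbf 1_{\{\rho_T\le a\}}$ satisfies $\E\rho_T\zeta_j^2\le a$, and
\[
\|P_j\zeta_j\|_{L^2(\PP)}\ge j\big(1-\|\zeta_j-s_j\|_{L^2(\PP)}\big)\ge j/2 .
\]
So the norms of the bounded operators $P_j:L^2(\cF_T,\rho_T\dd\PP)\to L^2(\PP)$ tend to infinity. The Banach-Steinhaus theorem gives $\zeta$ with $\sup_j\E|P_j\zeta|^2=\infty$. For this $\zeta$ there is no solution. \qed

\section{BSVIs with a locally Lipschitz generator}

Assumption I$'$ consists of the growth condition I(ii) and the following local form of I(i).
\begin{enumerate}
\item[(i$'$)] There is $c\ge0$ such that, for every integer $N\ge1$, inequality I(i) holds on the set where $|y|$, $|y'|$, $|z|$, $|z'|$, $\cW(\Pi,\delta_0)$, $\cW(\Pi',\delta_0)$ are at most $N$, with $L$ replaced by a constant $r_N$ satisfying
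\begin{equation}\label{log}
r_N^2\le c+\frac{\log N}{16T}.
\end{equation}
\end{enumerate}
This covers the setting of~\cite[section 3]{LC}. The bound used there is $r_N^2\le\frac{5(1-\alpha)}{96T}\log N$ with $0\le\alpha<1$, which implies \eqref{log}. The growth condition there has $|y|^\alpha+|z|^\alpha$ in place of $|y|+|z|$. It implies I(ii) with $\eta+2L$ in place of $\eta$, and constants belong to $\cH\cap\tH$ by Assumption VI.

From now on Assumptions I$'$ and II--VI hold. We fix $\lambda$ as in section 2, so that \eqref{growth} remains valid. The letter $C$ denotes constants that depend only on the data.

Let $R\ge1$ be a process in $\cH$. With $c'=1+c+(\log2)/(16T)$, define
\[
r_t=\Big(c'+\frac{\log R_t}{16T}\Big)^{1/2},\qquad\Gamma_t=\exp\Big(4\int_0^tr_s^2\dd s\Big),\qquad\gamma_t=e^{\mu A_t/4}\,\Gamma_t .
\]
Then $r_t\ge1$. Since $\lceil R_t\rceil\le2R_t$, the number $r_t$ is a Lipschitz constant for $F$ on arguments of size at most $R_t$. By Jensen's inequality,
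\begin{equation}\label{jensen}
\E\Gamma_T^8=e^{32c'T}\,\E\exp\Big(\frac1T\int_0^T\log R_s^2\dd s\Big)\le\frac{e^{32c'T}}T\,\|R\|_{\cH}^2 .
\end{equation}

We call $(\Theta,u)\in\XX\times\KK$ a \emph{solution with source} $f\in\cH$ if $(Y,u)\in\cG$ and $\Theta$ has terminal value $\xi$ and drift $(f,G(\cdot,Y))-u$.

\head{Lemma 8} Consider two solutions whose sources satisfy $|\Delta f|\le r(|\Delta Y|+|\Delta Z|)+\Xi$ for a process $\Xi\ge0$. Then
\begin{equation}\label{weakest}
\E\int_0^T\frac{|\Delta Y|^2(\mathrm{d}s+\mathrm{d}A)+|\Delta Z|^2\dd s}{(1+|\Delta Y|^2)^{1/4}}\le8\,\E\int_0^T\gamma^{3/2}|\Delta Y|^{1/2}\,\Xi\dd s .
\end{equation}
Moreover, if $b>0$ is a deterministic integrable function and $B_t=\exp\int_0^tb\dd s$, then
\begin{equation}\label{strongest}
\int_0^TB^2\,\E|\Delta\Theta|^2\dd s\le2\int_0^T\frac{B^2}{b}\,\E[\gamma^2\Xi^2]\dd s .
\end{equation}

\pf Allow $b\ge0$ for the moment, and let $\delta>0$. Put $(X,Q)=B\gamma\,(\Delta Y,\Delta Z)$ and
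\[
H(x)=\frac2{3\delta}\big((1+\delta|x|^2)^{3/4}-1\big),\qquad p=(1+\delta|X|^2)^{-1/4}.
\]
Then $\nabla H(X)=pX$ and $\nabla^2H(X)\ge\frac p2I$. In It\^o's formula for $H(X)$, the terms containing $\Delta U$ and $\Delta V$ are nonnegative by monotonicity. Hence, up to the differential of a local martingale,
\begin{align*}
\mathrm{d}H(X)&\ge p\Big((b+4r^2-r)|X|^2-r|X||Q|+\tfrac14|Q|^2-B\gamma\Xi|X|\Big)\dd s+p\Big(\frac\mu4-K\Big)|X|^2\dd A\\
&\ge\frac p8\Big(|X|^2(\mathrm{d}s+\mathrm{d}A)+|Q|^2\dd s\Big)-p|X|\big(B\gamma\Xi-b|X|\big)^+\dd s .
\end{align*}
The second line uses $r\ge1$, $r|X||Q|\le2r^2|X|^2+\frac18|Q|^2$ and $\frac\mu4-K>\frac12+K^2-K\ge\frac14$.

We have $\sup_t|X_t|\le B_T\Gamma_T\sup_t\rho_t^{1/2}|\Delta Y_t|$. This variable lies in $L^{8/5}$ by \eqref{jensen}, Proposition~2(a) and H\"older's inequality. Since $0\le H(x)\le\delta^{-1/4}|x|^{3/2}$, it follows that $\sup_tH(X_t)$ is integrable. We can therefore localize, take expectations and remove the localization. As $X_T=0$, the result is
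\[
\E\int_0^Tp\,\big(|X|^2(\mathrm{d}s+\mathrm{d}A)+|Q|^2\dd s\big)\le8\,\E\int_0^Tp|X|\big(B\gamma\Xi-b|X|\big)^+\dd s .
\]
For \eqref{weakest}, take $b=0$ and $\delta=1$, and use $p\gamma^2\ge(1+|\Delta Y|^2)^{-1/4}$ and $p|X|\le|X|^{1/2}$. For \eqref{strongest}, bound the integrand on the right by $(B\gamma\Xi)^2/(4b)$. Then let $\delta\downarrow0$, so that $p\uparrow1$, and use $\gamma\ge1$. \qed

\head{Theorem 9} Under Assumptions I$'$ and II--VI, BSVI \eqref{bsvi} has a unique solution.

\pf Let $\BB$ be the set of $\R^k\times\R^{k\times d}$-valued processes $\sigma$ with $\|\sigma\|_{\cH}\le8\sqrt{\cM}$. Suppose that $(\Theta,u)$ is a solution with source $f$, where $|f|\le|F(\cdot,\Theta,\cL(\sigma))|$. By \eqref{energy} and \eqref{growth}, we have $\|\Theta\|\le2\sqrt{\cM}+\frac34\max(\|\Theta\|,\|\sigma\|_{\cH})$. Therefore
\begin{equation}\label{ball}
\|\Theta\|\le8\sqrt{\cM}\qquad\text{if }\sigma\in\BB\text{ or }\sigma=\Theta .
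\end{equation}

Step 1): \emph{For each $\sigma\in\BB$ there is a solution $(\Theta,u)$ with source $F(\cdot,\Theta,\cL(\sigma))$.}

Put $m_t=1+\eta_t+\cW(\cL(\sigma_t),\delta_0)$, so that $\|m\|_{\cH}\le C$ by \eqref{law}. Define
\[
F_n(t,y,z)=\min\big\{1,(n+1-m_t-|y|-|z|)^+\big\}\,F(t,y,z,\cL(\sigma_t)).
\]
The first factor is Lipschitz. On its support, the second is bounded and Lipschitz with deterministic constants. So $F_n$ is bounded and globally Lipschitz. Being a nonnegative multiple of $F$, it satisfies Assumption V. Theorem~3 gives solutions $(\Theta^n,u^n)$ with sources $f^n=F_n(\cdot,\Theta^n)$. By \eqref{ball} and \eqref{growth}, the sequences $\Theta^n$ and $(f^n,G(\cdot,Y^n))$ are bounded in $\XX$ and $\KK$. By \eqref{ubound}, used with our fixed $\lambda$, the sequence $u^n$ is bounded in $\KK$.

To compare the indices $n\le j$, take $R=m+|Y^n|+|Z^n|+|Y^j|+|Z^j|$. Then $\|R\|_{\cH}\le C$ and $|f^n|+|f^j|\le CR$. On $\{R\le n\}$ both cutoff factors equal $1$. So Lemma~8 applies with $\Xi=CR\mathbf 1_{\{R>n\}}\le Cn^{-1/8}R^{9/8}$. Since $|\Delta Y|\le R$,
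\[
\gamma^{3/2}|\Delta Y|^{1/2}\,\Xi\le Cn^{-1/8}(\Gamma^8)^{3/16}(\rho R^2)^{13/16}\le Cn^{-1/8}(\Gamma^8+\rho R^2).
\]
By \eqref{jensen}, the right side of \eqref{weakest} is at most $Cn^{-1/8}$. Hence $Y^n$ is Cauchy in measure for $\mathrm{d}\PP\,(\mathrm{d}s+\mathrm{d}A)$, and $Z^n$ is Cauchy in measure for $\mathrm{d}\PP\dd s$.

Pass to a subsequence along which $\Theta^n\to\Theta$ almost everywhere and $u^n\to u$ weakly. Then $(f^n,G(\cdot,Y^n))\to D(\Theta,\sigma)$ almost everywhere. A bounded sequence in $L^2$ that converges almost everywhere converges weakly. By Proposition~2(c), $\Theta$ therefore has terminal value $\xi$ and drift $D(\Theta,\sigma)-u$.

It remains to see that $(Y,u)\in\cG$. For $x\in\R^k$ and $v\in\partial\varphi(x)$,
\[
\Big\langle U^n-v,\frac{Y^n-x}{1+|Y^n|}\Big\rangle\ge0\qquad\mathrm{d}\PP\dd s\text{-a.e.}
\]
In $\cH$, the first factor converges weakly, and the second converges strongly by dominated convergence. Integrating over an arbitrary progressive set, we find $\langle U-v,Y-x\rangle\ge0$ almost everywhere. Let $(x,v)$ range over a countable dense subset of the graph of $\partial\varphi$. Maximal monotonicity gives $U\in\partial\varphi(Y)$. The same argument in $\tH$ gives $V\in\partial\psi(Y)$.

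\medskip
Step 2): \emph{The map $\sigma\mapsto\Theta$ is a well defined contraction of $\BB$.}

Let $\Theta,\Theta'$ be any solutions as in Step 1 for $\sigma,\sigma'\in\BB$. They lie in $\BB$ by \eqref{ball}. Take $R=m+m'+|Y|+|Z|+|Y'|+|Z'|$, where $m'$ is built from $\sigma'$. Again $\|R\|_{\cH}\le C$, and Lemma~8 applies with $\Xi_t=r_t(\E|\Delta\sigma_t|^2)^{1/2}$. By H\"older's inequality, \eqref{jensen} and $r^8\le CR^2$,
\[
a_t:=\E[\gamma_t^2r_t^2]\le\kappa^{1/2}(\E\Gamma_T^8)^{1/4}(\E r_t^8)^{1/4}\le C(\E R_t^2)^{1/4}.
\]
Thus $\int_0^Ta^2\dd s\le C_1$, where $C_1$ depends only on the data. Put $\beta=2e^{2C_1}$ and $b=\beta^2+a^2$. Then $2a/b\le1/\beta$ and $e^{\beta^2t}\le B_t\le e^{C_1+\beta^2t}$. So \eqref{strongest} yields
\[
\int_0^Te^{2\beta^2s}\,\E|\Delta\Theta_s|^2\dd s\le\frac12\int_0^Te^{2\beta^2s}\,\E|\Delta\sigma_s|^2\dd s .
\]
Taking $\sigma=\sigma'$ shows that the map is well defined, and the general case shows that it is a contraction.

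By Fatou's lemma, $\BB$ is complete for the norm in the last display. So there is exactly one fixed point, and it provides a solution of \eqref{sol}. Conversely, for every solution of \eqref{sol}, $\Theta$ lies in $\BB$ by \eqref{ball} and is a fixed point. This determines $(Y,Z)$ almost everywhere, and $Y$ at all times by continuity. \qed

\head{Remark 10} Condition \eqref{log} cannot simply be deleted, even for bounded $F$. Take $k=d=1$, $A_t=t$, $G=0$, $\varphi=\psi=0$ and $\xi=W_T$. Put
\[
f_t=\mathbf 1_{\{(T-t)|W_t|\ge1\}},\qquad v(t,x)=\int_t^T\PP\big((T-s)|x+W_{s-t}|\ge1\big)\dd s .
\]
On $[0,T)\times\R$, the function $v$ is continuous and $0<v\le T$. Define $F(T,y)=0$ and
\[
F(t,y)=f_t\min\Big\{1,\frac{(y-W_t)^+}{v(t,W_t)}\Big\},\qquad t<T .
\]
The function $F(t,\cdot)$ is constant on $[-N,N]$ unless $|W_t|\le N+T$ and $T-t\ge1/(N+T)$. On this compact set of values of $(t,W_t)$, the function $v$ has a positive lower bound. So $F$ has a deterministic Lipschitz constant $r_N$ on $[-N,N]$. However, $F$ vanishes along $Y_t=W_t$, and it equals $f_t$ along
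\[
Y_t=W_t+v(t,W_t)=\E\Big[W_T+\int_t^Tf_s\dd s\,\Big|\,\cF_t\Big].
\]
Both processes solve \eqref{bsvi}, with $U=V=0$ and $Z$ given by martingale representation.

\end{document}
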